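# Accumulation of Errors in Limit Extremal Problems

Claude

*Autonomous unpublished manuscript*

The Shor–Polyak method makes one subgradient step for each term of a sequence of quasiconvex functions $f_k$ that approximate an unknown objective $f$. The steps tend to zero and have divergent sum, and the sublevel sets of $f_k$ have non-zero normals at non-optimal points. We prove that in $R^m$ the upper limit of $f$ along the iterates exceeds the infimum by at most a constant times $m\varepsilon$, where $\varepsilon$ is the asymptotic error of approximation, measured uniformly near the feasible set. In particular, if $f_k$ converge uniformly to a uniformly continuous function, then the whole sequence is minimizing, even when the solution set is unbounded or empty. For $L$-Lipschitz functions on sets of diameter $D\ge\varepsilon/L$, the worst excess has the exact order $\min\{m\varepsilon,\sqrt{LD\varepsilon}\}$. On unbounded subsets of a Hilbert space uniform convergence is not sufficient, and we find the critical rate of approximation for equi-Lipschitz functions and steps $k^{-\alpha}$, $1/3<\alpha\le1$.

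*AMS Subj. Classification:* 90C26, 90C31, 65K05, 49M37

*Key Words:* limit extremal problems, quasiconvex functions, Shor–Polyak subgradient method, last iterate, unbounded solution set, dependence on the dimension

## 1. Introduction

An objective function is often available only through a sequence of approximations. One wants to solve the problem

$$f^*=\inf\{f(x):\ x\in X\},\tag{1.1}$$

but is given only the problems

$$f_k^*=\inf\{f_k(x):\ x\in X\},\quad k=0,1,2,\dots\tag{1.2}$$

Here $X$ is a subset of a real Hilbert space $H$, and $f,f_k:H\to R$. Following [4], we call (1.1) a **limit extremal problem**. If $|f_k-f|\le\varepsilon$ on $X$, then an exact solution of the $k$-th problem solves (1.1) within $2\varepsilon$. The subgradient method is much cheaper, because it spends a single step on each problem. Its errors, however, may accumulate. We determine by how much.

We write $B(x,r)$ for the closed ball, $\Pi(X,x)$ for the projection of $x$ onto $X$, and $\rho(x,A)$ for the distance from $x$ to $A$. The solution sets of (1.1) and (1.2) are $X^*$ and $X_k^*$. They may be empty, and $f^*=-\infty$ is allowed. The coordinates of a vector $x$ are $x^{(i)}$, and $e_i$ are the coordinate vectors.

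**Definition 1.1.** A function $h:H\to R$ is **quasiconvex** if all its sublevel sets are convex. Its **normal cone** at $x$ is

$$\mathcal D h(x):=\{\xi\in H:\ \langle\xi,y-x\rangle\le0\ \text{ whenever } h(y)\le h(x)\}.$$

**Definition 1.2.** The **error** of $f_k$ at the scale $r>0$ and the **asymptotic error** of the sequence $\{f_k\}$ are

$$\varepsilon_k(r):=\sup\{|f_k(z)-f(y)|:\ y\in X,\ \|z-y\|\le r\},\qquad \varepsilon^*:=\lim_{r\downarrow0}\ \limsup_{k\to\infty}\varepsilon_k(r).$$

Thus $\varepsilon^*=0$ means that $f_k(z_k)-f(y_k)\to0$ whenever $y_k\in X$ and $\|z_k-y_k\|\to0$. This is the uniform version of **continuous convergence**, which requires that $f_k(z_k)\to f(y)$ whenever $z_k\to y$. We have $\varepsilon^*=0$ if $X$ is compact and $f_k\to f$ continuously. We also have $\varepsilon^*=0$, for any $X$, if $f_k\to f$ uniformly and $f$ is uniformly continuous. If $f_k$ is $L$-Lipschitz, then

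$$\sup_X|f_k-f|\le\varepsilon_k(r)\le\sup_X|f_k-f|+Lr.\tag{1.3}$$

The following assumptions hold throughout the paper:

1) the set $X$ is nonempty, closed and convex;

2) the functions $f_k$ are quasiconvex;

3) $\mathcal Df_k(x)\ne\{0\}$ for all $x\in X\setminus X_k^*$.

Given $x_0\in X$ and steps $\lambda_k>0$, the **Shor–Polyak method** generates the sequence

$$x_{k+1}=\Pi(X,x_k-\lambda_k\xi_k),\tag{1.4}$$

where $\xi_k$ is any unit vector of $\mathcal Df_k(x_k)$, and $\xi_k=0$ if this cone is trivial. We put

$$\varepsilon_k:=\varepsilon_k(\lambda_k),\qquad t_k:=\lambda_0+\dots+\lambda_{k-1}.$$

The asymptotic statements use the classical rule

$$\lambda_k\to0,\qquad\sum_{k=0}^\infty\lambda_k=\infty.\tag{1.5}$$

The next two lemmas contain the standard argument of Polyak [10], in the form used in [6, 7].

**Lemma 1.1.** *Let $y\in X$.*

(a) *We have $f(x_{k+1})\le f(x_k)+2\varepsilon_k$.*

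(b) *If $f(x_k)>f(y)+2\varepsilon_k(r)$, then $\|x_{k+1}-y\|^2\le\|x_k-y\|^2-\lambda_k(2r-\lambda_k)$.*

(c) *If $f_k$ is $L$-Lipschitz and $\gamma:=f(x_k)-f(y)-2\varepsilon_k>0$, then $\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\lambda_k\gamma/L$.*

Proof. Since $\|x_{k+1}-x_k\|\le\lambda_k$, both $f(x_k)$ and $f(x_{k+1})$ lie within $\varepsilon_k$ of $f_k(x_k)$. This gives (a).

Suppose that $f_k(z)<f_k(x_k)$ whenever $\|z-y\|<r$. Then $x_k\notin X_k^*$, so $\|\xi_k\|=1$. By the definition of the normal cone, $\langle\xi_k,x_k-y\rangle\ge r$. The projection is nonexpansive, and hence

$$\|x_{k+1}-y\|^2\le\|x_k-\lambda_k\xi_k-y\|^2\le\|x_k-y\|^2-\lambda_k(2r-\lambda_k).$$

The supposition holds in case (b). In case (c) it holds with $r=\lambda_k+\gamma/L$. ■

**Lemma 1.2.** *If (1.5) holds and $\varepsilon^*<\infty$, then $\liminf_k f(x_k)\le f^*+2\varepsilon^*$.*

Proof. Let $y\in X$ and $\varepsilon>\varepsilon^*$. There is $r>0$ such that $\varepsilon_k(r)\le\varepsilon$ and $\lambda_k\le r$ for all large $k$. If $f(x_k)>f(y)+2\varepsilon$ for all large $k$, then each of these steps decreases $\|x_k-y\|^2$ by at least $r\lambda_k$. This contradicts (1.5). ■

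The method is due to Shor [12] and Polyak [10]; for a fixed quasiconvex function see [7]. Ermolev and Nurminskii [4] applied it to uniformly convergent convex functions on a compact set. Ivanov [6] treated continuously convergent quasiconvex functions on an arbitrary closed convex subset of $R^m$. He proved that the whole sequence is asymptotically minimizing when $X^*$ is nonempty and bounded. Without this condition his theorem provides only a subsequence. The theory of inexact subgradient methods has a similar gap. Its general estimates concern the lower limit of the values [5, 8, 9], while the estimates of the upper limit in [8] require bounded sublevel sets.

For one fixed convex Lipschitz function, the last iterate is better understood. With the standard steps it loses a logarithmic factor in high dimension [11, 13]. Beretta, Cesari, Colomboni and Paudice [2] showed that in $R^m$, with a constant multiplier $\eta$ of the subgradient, the last value exceeds the best one by at most $m\eta L^2$, and that the order of this bound is sharp. They select the last visits of the iterates to successive levels. Convexity at the midpoints of the selected points then shows that these points are seen from the last iterate at obtuse angles. We borrow their selection by last visits. The midpoint argument is not available for quasiconvex functions, and we replace it by a metric statement, Lemma 2.2.

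Our results under the rule (1.5) are the following.

- In $R^m$ we have $\limsup_k f(x_k)\le f^*+2400\,m\,\varepsilon^*$ whenever $\varepsilon^*<\infty$ (Theorem 2.2). No Lipschitz condition and no condition on $X^*$ is needed. If $\varepsilon^*=0$, then the whole sequence is minimizing, however slowly the functions converge. Continuous convergence alone does not suffice (Example 4.1).

- For $L$-Lipschitz functions $f_k$ in $R^m$, with $\operatorname{diam}X\le D$ and $\varepsilon^*\le\varepsilon\le LD$, the worst value of $\limsup_k f(x_k)-f^*$ has the order $\min\{m\varepsilon,\sqrt{LD\varepsilon}\}$. For convex $f$ the order is $\varepsilon\min\{m,\log(1+LD/\varepsilon)\}$ (Theorem 4.1). So in high dimension quasiconvex problems are much less stable than convex ones, although Lemma 1.2 does not distinguish them.

- In a Hilbert space, for $L$-Lipschitz $f_k$ and any $X$, the whole sequence is minimizing if $\varepsilon_k=o(t_k^{-1/2})$. Here $o$ cannot be replaced by $O$ (Theorems 3.2 and 4.2).

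We have not optimized the numerical constants. In the special case studied in [2], the constant obtained there is much better than ours.

## 2. Convergence of the subgradient method in finite dimension

We begin with a Bessel inequality for vectors whose mutual angles are nearly obtuse.

**Lemma 2.1.** *Let $\{z_p\}$ be a finite family of vectors such that $\sum_q\max\{\langle z_p,z_q\rangle,0\}\le K$ for every $p$. Then $\sum_p\langle z_p,y\rangle^2\le2K\|y\|^2$ for every $y$.*

Proof. Write the Gram matrix as $G=P-N$, where $P$ and $N$ are its entrywise positive and negative parts. Put $c_p=\langle z_p,y\rangle$ and $b_p=|c_p|$. Since $b^TGb\ge0$, we have $b^TNb\le b^TPb$. The matrix $P$ is symmetric and its row sums are at most $K$. Therefore

$$\Big\|\sum_pc_pz_p\Big\|^2=c^TGc\le b^T(P+N)b\le2b^TPb\le2K\|c\|^2.$$

It follows that $\|c\|^2=\langle\sum_pc_pz_p,y\rangle\le\sqrt{2K}\,\|c\|\,\|y\|$. ■

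The next lemma is the main step. A sequence that jumps away from each of its points and afterwards only approaches that point must be short.

**Lemma 2.2.** *Let $y_0,\dots,y_n$ be distinct points of $R^m$ such that*

$$\|y_{j+1}-y_i\|\le\|y_j-y_i\|\quad\text{for all } 0\le i<j<n.\tag{2.1}$$

*Then $n\le583\,m$.*

Proof. We may assume that $n\ge1$ and $y_n=0$. For $0\le j<n$ put $v_j=y_{j+1}-y_j$ and $r_j=\|v_j\|$. We shall show that the unit vectors $u_j=v_j/r_j$ are nearly orthogonal on average.

By (2.1), all points after $y_i$ lie in $B(y_i,r_i)$, and $\|y_i\|\le\|y_j-y_i\|$ for $j>i$. Hence, for $i<n$ and $i<j<n$,

$$\|y_i\|\le r_i,\qquad r_j\le2r_i,\qquad\langle y_i,y_j\rangle\le\tfrac12\|y_j\|^2.\tag{2.2}$$

For $i<j<n$ put $a_{ij}=\|y_j-y_i\|^2-\|y_{j+1}-y_i\|^2\ge0$. We claim that

$$\sum_{j=i+1}^{n-1}\frac{a_{ij}^2}{r_j^2}\le232\,r_i^2.\tag{2.3}$$

Fix $i$. For $p=0,1,2,\dots$ let

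$$d_p=2^{1-p}r_i,\qquad J_p=\{j:\ i<j<n,\ d_p/2<r_j\le d_p\}.$$

By (2.2), these sets partition the range of summation in (2.3). We consider only those $p$ for which $J_p$ is nonempty. Put $j_p=\min J_p$ and $z_p=y_{j_p}/d_p$, so that $\|z_p\|\le1$.

If $q\ge p+2$, then $r_{j_p}>d_p/2\ge2r_{j_q}$. The second inequality in (2.2) forces $j_p<j_q$, and the third one gives

$$\langle z_p,z_q\rangle\le\frac{d_q}{2d_p}=2^{p-q-1}.$$

For $|p-q|\le1$ we use $\langle z_p,z_q\rangle\le1$. Thus Lemma 2.1 applies with $K=3+2\sum_{\nu\ge2}2^{-\nu-1}=7/2$, and

$$\sum_p\langle z_p,y_i\rangle^2\le7r_i^2.$$

The numbers $a_{ij}$ are nonnegative and their sums over $j$ telescope. Therefore

$$\sum_{j\in J_p}\frac{a_{ij}}{r_j}\le\frac2{d_p}\sum_{j=j_p}^{n-1}a_{ij}=\frac2{d_p}\big(\|y_{j_p}\|^2-2\langle y_{j_p},y_i\rangle\big)\le2d_p+4|\langle z_p,y_i\rangle|.$$

In each $J_p$ we bound the sum of the squares by the square of the sum. Minkowski's inequality then gives

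$$\Big(\sum_{j=i+1}^{n-1}\frac{a_{ij}^2}{r_j^2}\Big)^{1/2}\le2\Big(\sum_pd_p^2\Big)^{1/2}+4\sqrt7\,r_i\le\Big(\frac8{\sqrt3}+4\sqrt7\Big)r_i.$$

This proves (2.3).

For $i+2\le j<n$ we have the identity $2\langle v_i,v_j\rangle=a_{i+1,j}-a_{ij}$. Both $a_{i+1,j}$ and $a_{ij}$ are nonnegative, so $4\langle v_i,v_j\rangle^2\le a_{ij}^2+a_{i+1,j}^2$. By (2.3) and (2.2), for $i\le n-3$,

$$\sum_{j=i+2}^{n-1}\langle u_i,u_j\rangle^2\le\frac{232\,(r_i^2+r_{i+1}^2)}{4r_i^2}\le290.$$

Let $G$ be the Gram matrix of $u_0,\dots,u_{n-1}$. Then $\operatorname{tr}G=n$ and $\operatorname{tr}G^2\le3n+2\cdot290\,n=583\,n$. We conclude by the usual trace estimate of the rank (see [1]). The matrix $G$ has at most $m$ non-zero eigenvalues, so the Cauchy–Schwarz inequality gives $n^2\le m\operatorname{tr}G^2\le583\,mn$. ■

We now extract such a sequence from the iterates. The construction is valid in any Hilbert space. Let $s<l$, and let $\delta_s\ge\dots\ge\delta_l>0$ satisfy $\delta_k\ge2\varepsilon_k$ for $s\le k<l$. Put $k_0=s$. Given $k_j$, write $y_j=x_{k_j}$. If $f(x_l)\le f(y_j)+\delta_{k_j}$, stop and put $n=j$. Otherwise let $k_{j+1}$ be the least index in $(k_j,l]$ such that

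$$f(x_k)>f(y_j)+\delta_{k_j}\quad\text{for all } k_{j+1}\le k\le l.\tag{2.4}$$

We call $y_0,\dots,y_n$ the **ladder** from $s$ to $l$.

**Lemma 2.3.** *For $0\le j<n$ we have*

$$\delta_{k_j}<f(y_{j+1})-f(y_j)\le2\delta_{k_j},\tag{2.5}$$

*and $\|x_k-y_j\|$ is nonincreasing for $k_{j+1}\le k\le l$. In particular, the points of the ladder are distinct and satisfy (2.1). If all $\delta_k$ are equal to $\delta$, then*

$$f(x_l)-f(x_s)\le(2n+1)\delta.\tag{2.6}$$

Proof. The left inequality in (2.5) is part of (2.4). By minimality, $f(x_{k_{j+1}-1})\le f(y_j)+\delta_{k_j}$, and Lemma 1.1(a) gives the right inequality. For $k_{j+1}\le k<l$ we have $f(x_k)>f(y_j)+2\varepsilon_k$, so Lemma 1.1(b) with $r=\lambda_k$ gives the monotonicity. Finally, (2.6) follows from (2.5) and the stopping rule. ■

**Theorem 2.1.** *Let $H=R^m$, and let the steps be arbitrary positive numbers. If $\varepsilon>0$ and $\varepsilon_k\le\varepsilon$ for $s\le k<l$, then*

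$$f(x_l)\le f(x_s)+2334\,m\,\varepsilon.$$

Proof. Take the ladder with $\delta=2\varepsilon$. By Lemmas 2.2 and 2.3, $n\le583\,m$. It remains to apply (2.6). ■

The estimate does not depend on the number of steps between $s$ and $l$, nor on the distance travelled.

**Theorem 2.2.** *Let $H=R^m$, let (1.5) hold, and let $\varepsilon^*<\infty$. Then*

$$\limsup_{k\to\infty}f(x_k)\le f^*+2400\,m\,\varepsilon^*.$$

*If $\varepsilon^*=0$, then $f(x_k)\to f^*$ and $f_k(x_k)\to f^*$. This holds, in particular, when $f_k\to f$ uniformly and $f$ is uniformly continuous.*

Proof. Let $\varepsilon>\varepsilon^*$. Since $\lambda_k\to0$, we have $\varepsilon_k\le\varepsilon$ for all large $k$. By Theorem 2.1,

$$\limsup_kf(x_k)\le\liminf_kf(x_k)+2334\,m\,\varepsilon.$$

Apply Lemma 1.2 and let $\varepsilon\downarrow\varepsilon^*$. The remaining claims follow from $f(x_k)\ge f^*$ and $|f_k(x_k)-f(x_k)|\le\varepsilon_k$. ■

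On a bounded set every iterate inherits the accuracy of the recent data.

**Corollary 2.1.** *Let $H=R^m$, $\operatorname{diam}X\le D<\infty$, and $\lambda_k=D\sqrt{2/(k+1)}$. Then for every $l\ge1$*

$$f(x_l)-f^*\le2400\,m\max\{\varepsilon_k:\ \lfloor l/2\rfloor\le k<l\}.$$

Proof. Let $y\in X$, and let $\varepsilon$ exceed the maximum. The sum of $\lambda_k^2$ over the indicated indices is at least $D^2$. If $f(x_k)>f(y)+2\varepsilon$ for all of them, then Lemma 1.1(b) with $r=\lambda_k$ gives $x_l=y$. Otherwise we apply Theorem 2.1 from an index where this inequality fails. In both cases $f(x_l)\le f(y)+2400\,m\,\varepsilon$. ■

For example, if the $f_k$ are $L$-Lipschitz and $\sup_X|f_k-f|=O(k^{-1/2})$, then the corollary gives $f(x_k)-f^*=O(k^{-1/2})$, without a logarithmic factor.

**Remark 2.1.** The case of bounded $X^*$ from [6, Theorem 3.1] is covered by truncation. For any $c$, the inequality $\min\{f_k(z),c\}<\min\{f_k(x_k),c\}$ implies $f_k(z)<f_k(x_k)$. Hence the proof of Theorem 2.2 remains valid if we use $\min\{f,c\}$ and $\min\{f_k,c\}$ in the errors and in the conclusion, while the method still uses $f_k$.

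Let $f_k\to f$ continuously on $R^m$, and let $X^*\ne\emptyset$ lie in the interior of a ball $B$. Choose $c>f^*$ such that $f>c$ on the part of $X$ lying on the boundary of $B$. For small $r$ and large $k$ we have $f_k<c$ on $X^*$, and $f_k>c$ at all boundary points $z$ of $B$ with $\rho(z,X)\le r$. By quasiconvexity, $f_k>c$ at all points $z\notin B$ with $\rho(z,X)\le r$. So the truncated functions have asymptotic error zero. Therefore $f(x_k)\to f^*$, the iterates eventually stay in $B$, and $\rho(x_k,X^*)\to0$.

**Remark 2.2.** Errors in the directions can be absorbed into the functions. Let $X=R^m$, let (1.5) hold, and let $\varepsilon^*=0$. Suppose that $x_{k+1}=x_k-\lambda_k(\xi_k+\zeta_k)$, where the series $\sum\lambda_k\zeta_k$ converges. For instance, it converges almost surely if the $\zeta_k$ are martingale differences with bounded variance and $\sum\lambda_k^2<\infty$. Put $w_k=\sum_{j\ge k}\lambda_j\zeta_j$. The points $x_k-w_k$ satisfy (1.4) for the functions $f_k(\cdot+w_k)$, whose asymptotic error is zero. Since $\varepsilon^*=0$ also makes $f$ uniformly continuous, we obtain $f(x_k)\to f^*$.

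## 3. Convergence of the subgradient method in Hilbert space

For Lipschitz functions the length of the ladder can be bounded without using the dimension.

**Theorem 3.1.** *Let the functions $f_k$ be $L$-Lipschitz, and let the steps be arbitrary positive numbers. Suppose that $\varepsilon>0$ and $\varepsilon_k\le\varepsilon$ for $s\le k<l$. Let $\operatorname{diam}X\le D\le\infty$ and $T=t_l-t_s$. Then*

$$f(x_l)-f(x_s)\le6\varepsilon+12\min\big\{(LD\varepsilon)^{1/2},\ (LT\varepsilon^2)^{1/3}\big\}.\tag{3.1}$$

*If, in addition, $f$ is convex on $X$, then*

$$f(x_l)-f(x_s)\le\varepsilon\big(38+32\log_2(1+LD/\varepsilon)\big).\tag{3.2}$$

Proof. Take the ladder with $\delta=2\varepsilon$. By (2.6) we may assume that $n\ge2$. Put $r_j=\|y_{j+1}-y_j\|$. Then $r_j\le D$ and $r_j\le t_{k_{j+1}}-t_{k_j}$. For $j\le n-2$, we compare $f$ with $f_s$ and use (2.5) and (2.1):

$$2\delta<f(y_{j+2})-f(y_j)\le L\|y_{j+2}-y_j\|+\delta\le Lr_j+\delta.$$

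Thus

$$r_j>\delta/L\quad\text{for } 0\le j\le n-2.\tag{3.3}$$

Let $i<j<n$ and $k_j\le k<k_{j+1}$. By (2.4) and (2.5), $f(x_k)>f(y_i)+(j-i)\delta$. We sum the inequality of Lemma 1.1(c), with $y=y_i$, over these $k$ and then over $j$. This gives

$$r_i^2\ge\sum_{j=i+1}^{n-1}\big(\|y_j-y_i\|^2-\|y_{j+1}-y_i\|^2\big)\ge\frac{2\delta}L\sum_{j=i+1}^{n-1}(j-i-1)\,r_j.$$

Hence the numbers $b_p=Lr_{n-1-p}/\delta$, $1\le p\le n-1$, satisfy

$$b_p>1,\qquad b_p^2\ge2\sum_{q=1}^{p-1}(p-1-q)\,b_q.$$

We claim that $b_p\ge p^2/16$. This is clear for $p\le4$. For $p\ge5$, induction gives

$$b_p^2\ge\frac18\sum_{q=1}^{p-1}(p-1-q)q^2=\frac{p(p-1)^2(p-2)}{96}\ge\frac{p^4}{256},$$

because $(1-1/p)^2(1-2/p)\ge48/125>3/8$.

Since $b_{n-1}\le LD/\delta$ and $\sum_pb_p\le LT/\delta$, we obtain

$$(n-1)^2\le16LD/\delta,\qquad(n-1)^3\le48LT/\delta.$$

Substitution in (2.6) proves (3.1).

Now let $f$ be convex. As in [2], we compare the iterates with convex combinations of the selected points. For $8\le j<n$ put $u=\frac34y_j+\frac14y_{j-8}$. By (2.5),

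$$f(u)<f(y_j)-2\delta\le f(y_{j-1}).$$

By (2.4) and Lemma 1.1(b), $\|y_{j+1}-u\|\le\|y_j-u\|$. Therefore

$$r_j\le2\|y_j-u\|=\tfrac12\|y_j-y_{j-8}\|\le\tfrac12r_{j-8}.$$

With $p=\lfloor(n-2)/8\rfloor$, inequality (3.3) gives $\delta/L<r_{8p}\le2^{-p}D$. Hence $n\le8p+9\le9+8\log_2(1+LD/\varepsilon)$, and (3.2) follows from (2.6). ■

**Theorem 3.2.** *Let (1.5) hold, let the functions $f_k$ be $L$-Lipschitz, and let $\varepsilon_k\to0$. Then $f(x_k)\to f^*$ in each of the following cases:*

(i) *the set $X$ is bounded;*

(ii) *$\varepsilon_k\sqrt{t_k}\to0$.*

Proof. By (1.3), $\varepsilon^*=0$, and Lemma 1.2 gives $\liminf_kf(x_k)=f^*$. Case (i) now follows from (3.1).

In case (ii) we may assume that $L=1$. Suppose that $\limsup_kf(x_k)>a+4\eta$ for some real $a>f^*$ and $\eta>0$. Fix $\theta>0$ so small that

$$3\theta+12\theta^{2/3}\le\eta,\qquad2\theta+4\theta\sqrt{2/\eta}\le\eta.\tag{3.4}$$

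Put $\delta_k=\theta/\sqrt{t_k}$. Choose $s$ such that $f(x_s)\le a$, $t_s\ge1$, and $\lambda_k\le1$, $2\varepsilon_k\le\delta_k$ for all $k\ge s$. Then choose $l$ with $f(x_l)>a+4\eta$ and $t_l\ge4t_s$.

Let $p$ be the first index with $t_p\ge t_l/2$. Then $p>s$ and $t_p\le t_l/2+1\le3t_l/4$. For $p\le k<l$ we apply (3.1) between $k$ and $l$, with $\varepsilon=\delta_p/2$ and $T\le t_l/2$. Since $T\varepsilon^2\le\theta^2$, the first inequality in (3.4) gives

$$f(x_k)>a+3\eta\quad\text{for } p\le k\le l.\tag{3.5}$$

Consider the ladder from $s$ to $l$ with the numbers $\delta_k$. We have $f(y_0)\le a$ and $f(y_n)\ge f(x_l)-\theta>a+\eta$. Let $q$ be the first index with $f(y_q)>a+\eta$.

For $j<q$ and $p\le k\le l$, inequality (3.5) gives $f(x_k)-f(y_j)-\delta_{k_j}>\eta$. Hence $k_{j+1}\le p$. By Lemmas 2.3 and 1.1(c),

$$\|y_{j+1}-y_j\|^2\ge\|x_p-y_j\|^2\ge2\eta(t_l-t_p)\ge h^2,\quad\text{where } h:=\sqrt{\eta t_l/2}.$$

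Consequently $t_{k_j}\ge jh$ for $j\le q$, and $q\le t_l/h$. By (2.5),

$$\eta<f(y_q)-f(y_0)\le2\theta+2\theta\sum_{j=1}^{q-1}\frac1{\sqrt{jh}}\le2\theta+4\theta\sqrt{q/h}\le2\theta+4\theta\sqrt{2/\eta}.$$

This contradicts (3.4). ■

## 4. Sharpness of the estimates

We construct a function along which small errors carry the method through $n$ levels. It is a Lipschitz modification of a familiar quasiconvex function, the index of the last non-zero coordinate of a vector [3, Section 3.4].

Let $1\le n\le m$ and $\sigma>0$. Put $\varphi(t)=t$ for $t\le0$, and $\varphi(t)=\sigma t/(\sigma+t)$ for $t\ge0$. This function is strictly increasing and 1-Lipschitz, and it satisfies $\varphi(t)\le t$ and $\varphi(t)<\sigma$. Define

$$F(x)=\max_{1\le i\le n}\ \min\big\{|x^{(i)}|,\ (i-1)\sigma+\varphi(|x^{(i)}|)\big\},\qquad x\in R^m.\tag{4.1}$$

The $i$-th term is a strictly increasing function of $|x^{(i)}|$. Hence $F$ is quasiconvex, and $\mathcal DF(x)$ contains $e_i$ or $-e_i$ whenever the $i$-th term attains the maximum. Moreover, $F$ is 1-Lipschitz and $F\ge F(0)=0$.

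Call a function $g$ **admissible** if it is quasiconvex and 1-Lipschitz, has a non-zero normal at every point, and satisfies $F\le g\le F+3\sigma$.

**Lemma 4.1.** *Let $M=32n^2\sigma$ and $R^m_+\cap B(0,M)\subset X\subset R^m_+$.*

(a) *There is an admissible function for which a step (1.4) of any length leaves the point $0$ fixed.*

(b) *Suppose that $x_s=0$, $\lambda_k\le n\sigma$ for $k\ge s$, and $\sum\lambda_k=\infty$. Then there are $l>s$ and admissible functions $f_s,\dots,f_{l-1}$ such that*

$$x_l=0,\qquad t_l-t_s\le128\,n^3\sigma,\qquad\max_{s\le k\le l}F(x_k)\ge n\sigma/2.$$

Proof. Put $\kappa=2n\sigma$. We first describe the directions in which the method can be sent. Let $0\le j<n$. If $j=0$, let $x$ be a multiple of $e_1$ and $d=\pm e_1$. If $j\ge1$, let $x$ and the unit vector $d$ lie in the span of $e_j,e_{j+1}$, and let $\langle d,x\rangle=-\kappa$. Define

$$h(y)=(j+1)\sigma+\varphi(\langle d,x-y\rangle),\qquad g=\max\{F,h\}.\tag{4.2}$$

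The function $g$ is quasiconvex and 1-Lipschitz. At any point, a normal of the function that attains the maximum is a normal of $g$.

We check that $h\le F+3\sigma$. If $F(y)\ge(j-1)\sigma$, then $h(y)<(j+2)\sigma\le F(y)+3\sigma$. If $F(y)<(j-1)\sigma$, then $j\ge2$, and (4.1) gives $|y^{(j)}|,|y^{(j+1)}|\le F(y)$. In this case

$$h(y)\le(j+1)\sigma-\kappa+\sqrt2\,F(y)\le-n\sigma+\sqrt2\,F(y)\le F(y).$$

Thus $g$ is admissible.

Since $F(x)<(j+1)\sigma=h(x)$, we have $g=h$ near $x$, and $\mathcal Dg(x)$ is the ray generated by $-d$. So the choice $f_k=g$ at $x_k=x$ forces $x_{k+1}=\Pi(X,x+\lambda_kd)$. Taking $j=0$, $x=0$ and $d=-e_1$ proves (a).

To prove (b), we first use $j=0$ and $d=e_1$ until $\|x_k\|>M-n\sigma$. The iterate is then on the first positive semiaxis, and its norm lies between $31M/32$ and $M$.

Next, for $j=1,\dots,n-1$, stage $j$ turns the iterate from the $j$-th positive semiaxis to the following one. We show by induction that the norm stays in $[M/2,M]$. Let

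$$x_k=x=\alpha e_j+\beta e_{j+1},\qquad\alpha>0,\quad\beta\ge0,\quad r=\|x\|\in[M/2,M].$$

Then $\kappa\le r/8$. We use (4.2) with the unit vector

$$d=r^{-2}\big(\sqrt{r^2-\kappa^2}\,(\alpha e_{j+1}-\beta e_j)-\kappa x\big).$$

The point $z=x+\lambda_kd$ satisfies

$$\|z\|^2=r^2-2\kappa\lambda_k+\lambda_k^2\le r^2.$$

Its polar angle in the plane of $e_j,e_{j+1}$ exceeds that of $x$ by an acute angle whose sine is

$$\frac{\lambda_k\sqrt{r^2-\kappa^2}}{r\|z\|}\ge\frac{\lambda_k}{2M}.$$

In particular, $z^{(j+1)}>0$. If $z^{(j)}>0$, then $x_{k+1}=z$ and the stage continues. Otherwise the projection replaces $z^{(j)}\in[-\lambda_k,0]$ by zero, and the stage ends. In both cases

$$r^2-2\kappa\lambda_k\le\|x_{k+1}\|^2\le r^2.$$

The polar angle is less than $\pi/2$ until the stage ends. So the steps of one stage have sum at most $\pi M+n\sigma\le4M$, and each stage is finite. Throughout these stages

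$$\|x_k\|^2\ge(31M/32)^2-8\kappa nM=\big((31/32)^2-\tfrac12\big)M^2>M^2/4,$$

which completes the induction.

We arrive at a point $re_n$ with $r\ge M/2$. There

$$F(re_n)=(n-1)\sigma+\varphi(r)\ge n\sigma/2.$$

From this point on we take $f_k=F$. On the open $n$-th positive semiaxis the only unit normal of $F$ is $e_n$. The iterates therefore descend along this semiaxis until the projection places them at $0$. The sum of all the steps is at most $M+4M(n-1)+2M\le128\,n^3\sigma$. ■

For $m=n$ and $\lambda_k\le\sigma$, this construction has $\varepsilon_k\le4\sigma$ with $f=F$. It needs a set of diameter $O(n^2\sigma)$ and steps of sum $O(n^3\sigma)$. So Theorem 2.1 and both terms of the minimum in (3.1) are sharp up to absolute constants.

We now state the asymptotic form. Fix any steps satisfying (1.5). Let $E(m,L,D,\varepsilon)$ be the supremum of $\limsup_kf(x_k)-f^*$ over all problems and sequences (1.4) in $R^m$ for which the $f_k$ are $L$-Lipschitz, $\operatorname{diam}X\le D$, and $\varepsilon^*\le\varepsilon$. Let $E_c(m,L,D,\varepsilon)$ be the same supremum restricted to convex $f$.

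**Theorem 4.1.** *Let (1.5) hold and $0<\varepsilon\le LD<\infty$. Then the ratios*

$$\frac{E(m,L,D,\varepsilon)}{\min\{m\varepsilon,\ \sqrt{LD\varepsilon}\}}\qquad\text{and}\qquad\frac{E_c(m,L,D,\varepsilon)}{\varepsilon\min\{m,\ \log_2(1+LD/\varepsilon)\}}$$

*lie between $1/256$ and $2400$. The first lower bound holds with an $L$-Lipschitz quasiconvex $f$. The second one holds with affine $f$ and $f_k$ on a box.*

Proof. Theorem 2.2 gives the upper bound $2400\,m\varepsilon$. Repeating its proof with (3.1) and (3.2) in place of Theorem 2.1, we get

$$E\le21\sqrt{LD\varepsilon},\qquad E_c\le72\,\varepsilon\log_2(1+LD/\varepsilon).$$

For the lower bounds we may assume that $L=1$, since multiplying all functions by a positive constant does not change the iterates.

In the first case put

$$n=\min\{m,\lfloor\sqrt{D/\varepsilon}\rfloor\},\qquad\sigma=\varepsilon/64,\qquad f=F,\qquad X=R^m_+\cap B(0,M).$$

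Then $\operatorname{diam}X\le2M\le D$. Start at $x_0=0$ and wait there, by Lemma 4.1(a), until all remaining steps are at most $n\sigma$. Then repeat the cycle of Lemma 4.1(b) indefinitely. By (1.3), $\varepsilon^*\le3\sigma\le\varepsilon$, while

$$\limsup_kf(x_k)-f^*\ge\frac{n\varepsilon}{128}\ge\frac1{256}\min\{m\varepsilon,\sqrt{D\varepsilon}\}.$$

In the convex case we use stages of geometrically decreasing length, as does the lower bound in [2]. Put

$$n=\min\{m,\lfloor\log_2(1+D/\varepsilon)\rfloor\},\qquad\sigma=\varepsilon/4,\qquad M_i=2^{n+1-i}\sigma.$$

The box $X=\prod_{i=1}^n[0,M_i]\times\{0\}^{m-n}$ has diameter at most $2^{n+1}\sigma\le D$. Write $w_i=x^{(i)}/M_i$ and define

$$f=\sigma(w_1+\dots+w_n),\qquad g_j=f+\sigma(1-2w_j),\quad 1\le j\le n.$$

Then $|g_j-f|\le\sigma$ on $X$, and all these functions have gradients of the same norm $\Gamma<1$.

Put $\mu_k=\lambda_k\sigma/\Gamma$. A step with $g_j$ adds $\mu_k/M_j^2$ to $w_j$, subtracts $\mu_k/M_i^2$ from every other $w_i$, and truncates the results to $[0,1]$. For $j=1,\dots,n$ in turn, use $g_j$ at least once and until $w_j=1$. Repeat this cycle indefinitely.

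In all late cycles the numbers $\mu_k$ of stage $j$ have sum at most $\frac32M_j^2$. At the end of such a cycle,

$$w_i\ge1-\tfrac32\sum_{j>i}4^{i-j}\ge\tfrac12\quad\text{for every } i.$$

Hence $\limsup_kf(x_k)-f^*\ge n\varepsilon/8$, which gives the second lower bound. ■

The next theorem shows that Theorem 2.2 has no analogue in infinite dimension, even when the solution is unique.

**Theorem 4.2.** *Let $X$ be the nonnegative cone of $\ell^2$. There is a 1-Lipschitz quasiconvex function $f$ with $X^*=\{0\}$ and $f^*=0$ that has the following property. For any steps satisfying (1.5), there are 1-Lipschitz functions $f_k$ satisfying Assumptions 2 and 3 such that, for $x_0=0$,*

$$\sup_{\ell^2}|f_k-f|=O(t_k^{-1/2})\qquad\text{and}\qquad\limsup_{k\to\infty}f(x_k)\ge\tfrac12.$$

Proof. Split the coordinates into consecutive blocks of sizes $2^p$, $p=0,1,2,\dots$ Let $F_p$ be the function (4.1) of the $p$-th block, with $n=2^p$ and $\sigma=2^{-p}$. Put $f=\sup_pF_p$. This function is quasiconvex and 1-Lipschitz, and it vanishes only at $0$. The supremum is attained, because the coordinates of every vector tend to zero. So $f$ has a non-zero normal at every point.

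We have $f\ge F_p$, with equality on the subspace of the $p$-th block. Therefore the proof of Lemma 4.1 applies to this block with $f$ in place of $F$, both in (4.2) and in the final descent. It gives functions lying between $f$ and $f+3\cdot2^{-p}$. The condition on the steps is $\lambda_k\le n\sigma=1$ for every block.

Wait at $0$ until all remaining steps are at most $1$. Then perform one cycle in each block, in the order $p=0,1,2,\dots$ Every cycle reaches a point where $f\ge1/2$. The steps of cycle $p$ have sum at most $128\cdot4^p$. During this cycle, therefore, $t_k=O(4^p)$ and $\sup|f_k-f|\le3\cdot2^{-p}=O(t_k^{-1/2})$. ■

**Remark 4.1.** If $\lambda_k=(k+1)^{-\alpha}$ with $1/3<\alpha\le1$, then $\lambda_k\sqrt{t_k}\to0$. By (1.3), condition (ii) of Theorem 3.2 then says exactly that $\sup_X|f_k-f|=o(t_k^{-1/2})$. Theorem 4.2 shows that this rate is critical.

Finally, we show that the condition $\varepsilon^*=0$ in Theorem 2.2 cannot be weakened to continuous convergence. Thus the subsequence in [6, Theorem 2.1] cannot be replaced by the whole sequence under the assumptions made there.

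**Example 4.1.** Let (1.5) hold, $X=R^2$ and $f(u,v)=|v|$. For integers $n\ge5$ put

$$g_n(u,v)=|v|+n^{-2}\max\{n-u,0\},\qquad h_n(u,v)=\max\{|v|,\ 4u/n-2-v\}.$$

These functions are convex and 2-Lipschitz, majorize $f$, and have minimum $0$. They converge to $f$ uniformly on bounded sets as $n\to\infty$.

Choose $n$ larger than the first coordinate of the current iterate and larger than all previous choices. Use $g_n$ until $u\ge n$. This takes finitely many steps, because each of them increases $u$ by at least $\lambda_k/(2n^2)$.

Then use $h_n$ as long as $|v|<1/2$. In the region $u\ge n-1$, $|v|<1/2$, only the second term of $h_n$ is active, so the iterates move in the direction $(-4/n,1)$. While $|v|<1/2$, the coordinate $v$ has increased by less than $1$, and hence $u>n-1$. So $|v|\ge1/2$ after finitely many steps. Now choose a new $n$ and repeat.

The resulting sequence satisfies $f_k\to f$ continuously and $f_k^*=f^*=0$. Nevertheless, $f_k(x_k)\ge f(x_k)\ge1/2$ for infinitely many $k$.
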